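# The Cost of Keeping the TBox in Instance Query Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of rewriting ontology-mediated unions of conjunctive queries (UCQs) into instance queries (IQs). For ALC-TBoxes and restricted ABox signatures, it is undecidable whether there is a rewriting into an ALCI-IQ that keeps the TBox, and such rewritings admit no computable size bound. This holds for one fixed, disconnected UCQ with two atoms, and it refutes the disconnected case of a theorem of Feier, Lutz, and Wolter. Without inverse roles, we solve their open problem of characterizing rewritability under an unchanged ALCH-TBox. That problem is decidable, but a fixed tree-shaped query can require rewritings of doubly exponential size, which is optimal for acyclic queries. Finally, an exponential blowup is unavoidable even if the TBox may be replaced.

## 1 Introduction

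In ontology-mediated querying, a query is evaluated over all models of a data set and a description logic (DL) TBox. For expressive DLs such as ALC and ALCI, reasoners offer much better support for instance queries (IQs) than for conjunctive queries (CQs) and their unions (UCQs). Zolin [2007] and Kikot and Zolin [2013] discovered that fresh concept names allow many cyclic CQs to be expressed as IQs. Feier, Lutz, and Wolter [2018], henceforth FLW, developed this into a theory of IQ-rewritability for ontology-mediated queries (OMQs), which consist of a TBox, an ABox signature, and a query.

The most useful rewritings change only the query, since a TBox is typically shared by many queries and preprocessed once. According to the central theorem of FLW, this restriction costs nothing in ALCI: every IQ-rewritable OMQ has a rewriting with the same TBox, of at most exponential size, and its existence can be decided in 2NExpTime. For ALC and ALCH, they characterize rewritability with the same TBox when the ABox signature is full, and they leave restricted signatures open. They give no lower bounds on the size of rewritings.

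This paper determines how far these results can be taken. Our main theorem concerns the fixed UCQ
$$q_0(x)=A(x)\vee\exists y\,B(y).$$
Every OMQ based on $q_0$ is IQ-rewritable: add $B\sqsubseteq\bot$ to the TBox and ask for $A(x)$. We prove that it is *undecidable*, given an ALC-TBox and an ABox signature, whether some ALCI-IQ achieves the same without the additional inclusion. When there is such an IQ, no computable function bounds its role depth. Thus the theorem of FLW fails for disconnected UCQs, and no decidable condition can take the place of theirs. Its versions for connected UCQs and for IQs with the universal role are not affected.

The case that FLW left open turns out to be the decidable one. For ALCH-TBoxes, arbitrary UCQs, and arbitrary ABox signatures, we give an effective characterization of rewritability into an ALC-IQ with the same TBox. Such rewritings can have doubly exponential minimal size already for a fixed tree-shaped CQ with three atoms. We prove a matching upper bound for acyclic UCQs and a triply exponential one in general.

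We also show that the exponential size of the rewritings of FLW cannot be avoided. The lower bound holds for connected CQs and the full ABox signature, even when the rewriting may use an arbitrary $\mathcal{ALCHI}^u$-TBox. None of our bounds depends on assumptions from complexity theory.

Size lower bounds have been studied extensively for rewritings into first-order logic and Datalog [Bienvenu et al., 2018], where the targets and methods are different. The closest undecidability result that we know in DL concerns CQ-inseparability of ALC-ontologies [Botoeva et al., 2019]. Our reduction uses Wrochna's [2018] simulation of Turing machines by reconfiguration of walks in a digraph. Reconfiguration of walks also underlies the undecidability of gluing properties in symbolic dynamics [Chandgotia et al., 2025]. We further use products with a reflexive path, a tool from the study of first-order definable constraint satisfaction problems [Larose et al., 2007]. The new ingredient is a TBox under which every IQ-rewriting has to contain such a reconfiguration.

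The appendix contains complete proofs.

## 2 Preliminaries

We follow the notation of FLW; see [Baader et al., 2017] for background. The letters $\mathcal I$ and $\mathcal H$ and the superscript $u$ indicate inverse roles, role inclusions, and the universal role. ABoxes are finite sets of assertions $A(a)$ and $r(a,b)$, and a $\Sigma$-ABox uses only concept and role names from $\Sigma$. The *size* of a syntactic object is its length as a string, with names counted as one symbol.

An OMQ is a triple $Q=(\mathcal T,\Sigma,q(x))$ where $q(x)$ is a UCQ or an IQ $C(x)$. For a $\Sigma$-ABox $\mathcal A$ and $a\in\mathsf{ind}(\mathcal A)$, we write $\mathcal A\models Q(a)$ if $q(a)$ holds in all models of $\mathcal T$ and $\mathcal A$. The signature $\Sigma_{\mathsf{full}}$ contains all names in $\mathcal T$ and $q$. A UCQ is *connected* if each of its CQs is. It is *$x$-acyclic* if in each of its CQs all undirected cycles, including loops and parallel atoms, pass through $x$.

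**Definition 1.** An *IQ-rewriting* of $Q=(\mathcal T,\Sigma,q(x))$ is an OMQ $(\mathcal T',\Sigma,C(x))$ that has the same answers as $Q$ on all $\Sigma$-ABoxes consistent with $\mathcal T$. If $\mathcal T'=\mathcal T$ and $C$ is an $\mathcal L$-concept, then we call $C$ a *TBox-preserving $\mathcal L$-rewriting* of $Q$.

The concept $C$ may use all symbols of $\mathcal T$ as well as fresh ones. A TBox-preserving rewriting agrees with $Q$ on inconsistent ABoxes too.

**Example 2.** Let $Q=(\mathcal T,\{r,G\},q_0(x))$ with
$$\mathcal T=\{\top\sqsubseteq A\sqcup S,\ \ S\sqsubseteq\forall r.S,\ \ S\sqcap G\sqsubseteq B\}.$$
Then $\mathcal A\models Q(a)$ iff an $r$-path in $\mathcal A$ leads from $a$ to some $b$ with $G(b)\in\mathcal A$. Hence $(\{G\sqcup\exists r.F\sqsubseteq F\},\{r,G\},F(x))$ is an IQ-rewriting of $Q$.

Suppose that $C$ is a TBox-preserving ALCI-rewriting of role depth $k$, and let $\mathcal A$ be an unlabeled $r$-path of length $k+1$ starting at $a$. Some model of $\mathcal T$ and $\mathcal A$ falsifies $C(a)$. After unraveling, the end of the path has distance $k+1$ from $a$. Adding it to $G$ and $B$ preserves both $\mathcal T$ and $\neg C(a)$, although $a$ is now an answer to $Q$. So there is no such $C$.

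Example 2 contradicts the theorem in Section 3.1 of FLW. The error is in Point (b) of the proof of "1 ⇒ 3". There, an ABox on which $Q$ has some answer is assumed to supply matches for the Boolean components of the query. In a UCQ, that answer may be due to another disjunct. Point (b) is not needed for connected UCQs or in the presence of the universal role, and we never use it.

If $x$ is required to occur in every disjunct, then one can add an atom $N(x)$ to the second disjunct of $q_0$ and $\top\sqsubseteq N$ to the TBox, for a fresh concept name $N$. This changes none of our arguments.

## 3 Keeping the TBox

We first admit inverse roles in the rewriting and then consider DLs without them.

### 3.1 The Case With Inverse Roles

**Theorem 3.** *Given a deterministic Turing machine $M$, one can compute an ALC-TBox $\mathcal T$ and a signature $\Sigma$ such that $Q=(\mathcal T,\Sigma,q_0(x))$ has the following properties:*

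1. *$Q$ is equivalent to $(\mathcal T\cup\{B\sqsubseteq\bot\},\Sigma,A(x))$, and all $\Sigma$-ABoxes are consistent with $\mathcal T\cup\{B\sqsubseteq\bot\}$;*
2. *$Q$ has a TBox-preserving ALCI-rewriting iff $M$ halts on the empty tape.*

The construction also rules out size bounds.

**Corollary 4.** *For OMQs $(\mathcal T,\Sigma,q_0(x))$ with $\mathcal T$ an ALC-TBox, the existence of a TBox-preserving ALCI-rewriting is undecidable. Among the OMQs that have one, its least role depth is not bounded by any computable function of the size of the OMQ.*

In other words, one cannot decide whether the deletion of a single inclusion from an ALC-TBox can be compensated by changing an atomic query into an ALCI-IQ. Nor can one decide, given a TBox and an ABox signature, whether the universal role can be eliminated from the IQ $(A\sqcup\exists u.B)(x)$.

The reduction passes through the following problem. A *puzzle* consists of a finite digraph $(V,E)$ with $|V|\ge2$, a set $L\subseteq V$, and vertices $c_0,g\in L$ and $c_1,c_2\in V$ such that $(c_0,c_1),(c_1,c_2),(c_2,c_2)\in E$. A *walk* is an infinite sequence $\pi=\pi_0\pi_1\cdots$ with $\pi_0\in L$ and $(\pi_i,\pi_{i+1})\in E$ for all $i$. The *initial walk* is $\pi^0=c_0c_1c_2c_2\cdots$. A *solution* is a finite sequence of walks $\pi^0,\dots,\pi^n$ such that consecutive walks differ in at most one position and $\pi^n_0=g$.

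**Lemma 5.** *Given $M$, one can compute a puzzle that has a solution iff $M$ halts on the empty tape.*

This is the construction of Wrochna [2018] on an unbounded tape. Fix such a puzzle and let $\Sigma=\{s,t\}\cup\{P_c\mid c\in V\}$. The TBox assigns to each element a *color* $c\in V$, represented by a concept name $X_c$. Defects of the coloring are described by
$$\mathsf{Def}=\bigsqcup_{c\in V}(P_c\sqcap\neg X_c)\ \sqcup\bigsqcup_{(c,c')\notin E}(X_c\sqcap\exists s.X_{c'})\ \sqcup\ \bigsqcup_{c\notin L}\exists t.X_c .$$
The TBox $\mathcal T$ consists of the following inclusions, for $c\ne c'$, $Y\in\{S,H\}$, $r\in\{s,t\}$, and $i\in\{0,1,2\}$:
$$
\begin{array}{ll}
(1)&\top\sqsubseteq\bigsqcup_{c\in V}X_c,\qquad X_c\sqcap X_{c'}\sqsubseteq\bot\\[2pt]
(2)&Y\sqsubseteq\forall r.Y,\qquad \exists r.Y\sqsubseteq Y\\[2pt]
(3)&S\sqcap\mathsf{Def}\sqsubseteq B,\qquad \neg S\sqcup\exists t.\neg X_g\sqsubseteq A\\[2pt]
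(4)&H\sqsubseteq\neg\mathsf{Def}\sqcap\exists t.W_0\\[2pt]
(5)&W_i\sqsubseteq X_{c_i}\sqcap\exists s.W_{\min(i+1,2)}.
\end{array}
$$

Let $\mathcal A$ be a $\Sigma$-ABox and $a\in\mathsf{ind}(\mathcal A)$. A map $\chi$ from the connected component of $a$ to $V$ is a *proper coloring* if, within that component,

- $P_c(b)\in\mathcal A$ implies $\chi(b)=c$;
- $s(b,b')\in\mathcal A$ implies $(\chi(b),\chi(b'))\in E$;
- $t(b,b')\in\mathcal A$ implies $\chi(b')\in L$.

It is a *good coloring* of $(\mathcal A,a)$ if, in addition, $t(a,b)\in\mathcal A$ implies $\chi(b)=g$.

**Lemma 6.** *$\mathcal A\not\models Q(a)$ iff $(\mathcal A,a)$ has a good coloring.*

The TBox offers two ways to certify that a coloring is proper. In the soft mode $S$, defects are reported through $B$. The query $q_0$ sees such a report wherever it occurs, but an IQ sees it only up to a bounded distance. A rewriting is therefore forced to use the hard mode $H$, which forbids defects.

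The hard mode has a side effect. It generates an anonymous $t$-successor of $a$ that starts an $s$-chain colored by $\pi^0$. The rewriting has to tolerate this successor although its color is $c_0$ rather than $g$. Since an IQ cannot tell anonymous elements from individuals, it must also tolerate ABoxes that locally look like the chain. One of these is a grid whose far side is pinned to $\pi^0$, and a good coloring of that grid solves the puzzle. Conversely, a solution shows how to turn $c_0$ into $g$ within a bounded neighborhood of $a$, and this yields a rewriting.

### 3.2 The Case Without Inverse Roles

An ALC-IQ cannot inspect predecessors. This allows us to force a rewriting into an unfavorable mode by means of the connected, tree-shaped CQ
$$q_1(x)=\exists y\exists z\ r(x,y)\wedge A(y)\wedge e(z,y).$$
After adding $\top\sqsubseteq\forall e.F$ to the TBox, for a fresh $F$, one can rewrite $q_1$ into $\exists r.(A\sqcap F)$. Doing without this inclusion can be expensive.

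**Theorem 7.** *There are a signature $\Sigma$ and ALC-TBoxes $\mathcal T_n$ of size $O(n^2)$, $n\ge1$, such that $(\mathcal T_n,\Sigma,q_1(x))$ has a TBox-preserving ALC-rewriting and every such rewriting has size at least $2^{2^n-1}$.*

In contrast to Corollary 4, the blowup is elementary. This follows from a characterization, for which we need some notation.

A *template set* for $Q$ is a finite set $\Gamma$ of pairs $(\mathcal B,b)$, with $\mathcal B$ a $\Sigma$-ABox and $b\in\mathsf{ind}(\mathcal B)$, such that $\mathcal A\not\models Q(a)$ iff there is a homomorphism $(\mathcal A,a)\to(\mathcal B,b)$ for some $(\mathcal B,b)\in\Gamma$. A *$\Sigma$-homomorphism* is a map that preserves the names in $\Sigma$.

Let $\mathcal T$ be an ALCH-TBox, and let $\mathsf{cl}$ consist of the subconcepts of $\mathcal T$ and the concept names in $\Sigma$. The *type* $\mathsf{tp}(d)$ of an element $d$ is the set of members of $\mathsf{cl}$ that it satisfies. The domain of the interpretation $\mathcal I_{\mathcal T}$ is the set of types realized in models of $\mathcal T$. A type satisfies the concept names that it contains. We put $(\tau,\tau')\in r^{\mathcal I_{\mathcal T}}$ if some model of $\mathcal T$ has an $r$-edge from an element of type $\tau$ to one of type $\tau'$.

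Let $\mathcal I$ be a model of $\mathcal T$ and $d_0\in\Delta^{\mathcal I}$. A *$k$-fade* from $(\mathcal I,d_0)$ to $(\mathcal B,b)$ consists of $\Sigma$-homomorphisms $h:\mathcal I_{\mathcal T}\to\mathcal B$ and $f_0,f_1,\ldots:\mathcal I\to\mathcal B$ such that for all role names $r\in\Sigma$:

- **(F1)** $f_0(d_0)=b$, and $f_j=h\circ\mathsf{tp}$ for all $j\ge k$;
- **(F2)** if $(d,d')\in r^{\mathcal I}$ and $j'\le j+1$, then $r(f_j(d),f_{j'}(d'))\in\mathcal B$;
- **(F3)** if $(\tau,\mathsf{tp}(d))\in r^{\mathcal I_{\mathcal T}}$, then $r(h(\tau),f_j(d))\in\mathcal B$ for all $j$.

A *fade* is a $k$-fade for some $k$. The map $f_j$ is meant for elements at directed distance $j$ from the answer variable, and $h$ for elements that the IQ cannot see.

**Theorem 8.** *For an OMQ $Q=(\mathcal T,\Sigma,q(x))$ with $\mathcal T$ an ALCH-TBox and $q$ a UCQ, the following are equivalent:*

1. *$Q$ has a TBox-preserving ALC-rewriting;*
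2. *$Q$ has a template set $\Gamma$ such that for every $(\mathcal B,b)\in\Gamma$, there are a finite model $\mathcal I$ of $\mathcal T$ and $\mathcal B$ and a fade from $(\mathcal I,b)$ to some member of $\Gamma$.*

*If Point 1 holds, then every template set for $Q$ is as in Point 2.*

With inverse roles, the natural side condition in (F2) would be $|j-j'|\le1$. Without them, an edge may lead back to any smaller distance. This makes (F2) monotone, which allows us to shorten fades.

**Theorem 9.** *For OMQs with an ALCH-TBox and a UCQ, the existence of a TBox-preserving ALC-rewriting is decidable. If there is one, then there is one of at most triply exponential size, and of at most doubly exponential size if the UCQ is $x$-acyclic.*

## 4 Changing the TBox

FLW obtain rewritings of polynomial size for the empty TBox and of exponential size otherwise. The freedom to replace the TBox does not remove the exponential.

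**Theorem 10.** *There are ALC-TBoxes $\mathcal T_n$ and connected CQs $p_n(x)$, both of size $O(n)$, such that $(\mathcal T_n,\Sigma_{\mathsf{full}},p_n(x))$ has a TBox-preserving ALCI-rewriting, while every IQ-rewriting formulated in $\mathcal{ALCHI}^u$ has at least $\binom n{\lfloor n/2\rfloor}\ge 2^n/(n+1)$ distinct subconcepts in its TBox and query together.*

The CQ $p_n(x)$ is $\varphi\wedge\psi_1\wedge\dots\wedge\psi_n$ with all variables other than $x$ quantified, where
$$
\begin{aligned}
\varphi&=r(y,x)\wedge r(y,y')\wedge s(y',x)\wedge s(x,z')\wedge t(z',z)\wedge t(x,z)\wedge\textstyle\bigwedge_{i\le n}B_i(x),\\
\psi_i&=r(y,y_i)\wedge s(y_i,z_i)\wedge t(z_i,z)\wedge B_i(y_i)\wedge B_i(z_i).
\end{aligned}
$$
The TBox $\mathcal T_n$ contains, for $1\le i\le n$,
$$A_i\sqsubseteq\forall r.B_i,\qquad\exists t.A_i\sqsubseteq B_i,\qquad\exists r.(B_i\sqcap\exists s.(B_i\sqcap\exists t.\neg A_i))\sqsubseteq A_i .$$
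Each path $\psi_i$ can be folded onto $\varphi$ in two ways, as in the bit-comparing queries of Lutz [2008]. The TBox ensures that one of the two foldings is available whenever $\psi_i$ matches at all. The OMQ then tests whether two families of subsets of $\{1,\dots,n\}$ intersect, and the standard fooling set argument for disjointness applies.

## 5 Conclusion

For rewritings into instance queries, a single additional inclusion in the TBox can save a doubly exponential amount in ALC and, for disconnected UCQs, more than any computable amount in ALCI. We leave open whether the triply exponential bound in Theorem 9 is attained by cyclic UCQs. Example 2 also calls for a new characterization of IQ-rewritability for disconnected UCQs when the TBox may be changed but the universal role is unavailable.

# Appendix

## A Some Technical Preliminaries

We use invariance under bisimulations and bounded bisimulations, unraveling, and the finite model property of ALCH without further comment. We also use that $\mathcal A\not\models(\mathcal T,\Sigma,C(x))(a)$ whenever $\mathcal A$ maps homomorphically to a model of $\mathcal T$ such that the image of $a$ falsifies $C$.

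For a finite set $\mathsf R$ of roles, let
$$\Box^0_{\mathsf R}D=D,\qquad \Box^{j+1}_{\mathsf R}D=D\sqcap\mathop{\Large\sqcap}_{r\in\mathsf R}\forall r.\Box^j_{\mathsf R}D .$$

The interpretation $\mathcal I_{\mathcal T}$ is a filtration of a disjoint union of models of $\mathcal T$. It is thus a model of $\mathcal T$ in which $\tau$ has type $\tau$, and it can be computed using satisfiability tests. The next lemma follows by induction on concepts.

**Lemma 11.** *Let $\mathcal J$ satisfy the role inclusions of an ALCH-TBox $\mathcal T$, and let $\lambda$ assign types to its elements. Suppose that for each $y\in\Delta^{\mathcal J}$ there is an element $d$ of type $\lambda(y)$ in a model of $\mathcal T$ such that*

- *$y$ and $d$ satisfy the same concept names, and*
- *for each role name $r$, the $\lambda$-values of the $r$-successors of $y$ are exactly the types of the $r$-successors of $d$.*

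*Then $\mathsf{tp}=\lambda$ on $\mathcal J$, and $\mathcal J$ is a model of $\mathcal T$.*

We rely on the following published results.

**Lemma 12.** *Let $Q=(\mathcal T,\Sigma,q(x))$ with $\mathcal T$ an ALCHI-TBox and $q$ a UCQ.*

1. *One can compute an $x$-acyclic UCQ $q_{\mathsf{acyc}}$ of at most exponential size such that $Q$ is equivalent to $(\mathcal T,\Sigma,q_{\mathsf{acyc}})$ whenever $Q$ has a TBox-preserving ALCI-rewriting.*
2. *If $q$ is $x$-acyclic, then one can compute a TBox-preserving $\mathcal{ALCI}^u$-rewriting of polynomial size. It does not use $u$ if $q$ is connected.*
3. *For an OMQ with an $\mathcal{ALCHI}^u$-TBox and an $\mathcal{ALCI}^u$-IQ, one can compute a template set of at most exponential size.*
4. *Equivalence of OMQs with ALCHI-TBoxes and UCQs is decidable.*

Points 1 and 2 are from Section 3.1 of FLW. Point 1 is Point (a) of their proof of "1 ⇒ 3", which is independent of Point (b). Point 3 is the construction of templates from types by Bienvenu et al. [2014], also used by FLW. Point 4 is due to Bourhis and Lutz [2016].

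## B Proofs for Section 3.1

**Proof of Lemma 5.** The three steps follow Wrochna [2018]. We may assume that $M$ has a one-way infinite tape, moves in every step, and never leaves the tape. We may further assume that, if it halts, it does so on a blank first cell in a designated state without transitions. *Head symbols* are pairs of a state and a tape symbol. Let $\square$ be the blank, and let $\iota$ and $\eta$ be the initial and the halting head symbol.

*Step 1.* Consider a transition from $(p,a)$ to state $p'$ that writes $a'$. For each tape symbol $b$, introduce the rule $(p,a)\,b\leftrightarrow a'\,(p',b)$ if it moves right, and $b\,(p,a)\leftrightarrow(p',b)\,a'$ if it moves left. Rules apply to infinite words in both directions.

The rules preserve the property of containing exactly one head symbol. On such words, forward application is deterministic, and it is impossible if the word starts with $\eta$. Hence the property that the forward run ends in a word starting with $\eta$ is invariant under rule applications in either direction. Consequently,

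$(\dagger)$ $M$ halts iff $\iota\,\square\,\square\cdots$ can be rewritten into a word that starts with $\eta$.

*Step 2.* Replace each rule $\rho:ab\leftrightarrow cd$ with the four rules
$$ab\leftrightarrow\alpha_\rho b\leftrightarrow\alpha_\rho\beta_\rho\leftrightarrow c\beta_\rho\leftrightarrow cd,$$
where $\alpha_\rho,\beta_\rho$ are new letters. Decode a word by replacing each factor $\alpha_\rho\beta_\rho$ with $ab$, each remaining $\alpha_\rho$ with $a$, and each remaining $\beta_\rho$ with $d$.

None of the five displayed words starts with a $\beta$-letter or ends with an $\alpha$-letter. So they and their contexts are decoded independently, and they decode to $ab,ab,ab,cd,cd$. A new rule therefore either leaves the decoded word unchanged or applies an old rule to it. Thus $(\dagger)$ still holds, and now every rule changes exactly one letter.

*Step 3.* The vertices of the puzzle are pairs $(X,Y)$ of sets of letters, of two kinds. In a *plain* vertex, both sets are singletons. In a *special* vertex, $X\times Y$ consists of the two sides of a rule. There is an edge from $(X,Y)$ to $(X',Y')$ if $Y\cap X'\neq\emptyset$ and at least one of the two vertices is plain. Let $L$ be the set of plain vertices and, omitting set braces,
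$$c_0=(\square,\iota),\quad c_1=(\iota,\square),\quad c_2=(\square,\square),\quad g=(\square,\eta).$$

Encode a word $x_0x_1\cdots$ by the walk $(\square,x_0)(x_0,x_1)\cdots$. An application of $ab\leftrightarrow ab'$ is simulated by
$$(a,b)(b,c)\ \to\ (a,\{b,b'\})(b,c)\ \to\ (a,\{b,b'\})(b',c)\ \to\ (a,b')(b',c).$$
Rules that change the first letter are simulated symmetrically. The special vertex is never at position $0$. So the puzzle has a solution if $M$ halts.

Conversely, every walk $(X_0,Y_0)(X_1,Y_1)\cdots$ spells a word, given by $\{x_i\}=Y_i\cap X_{i+1}$. Changing position $i$ of the walk affects at most $x_{i-1}$ and $x_i$.

- If $x_i$ changes to $x_i'$, then the vertex at position $i+1$ is $(\{x_i,x_i'\},x_{i+1})$. So $x_ix_{i+1}\leftrightarrow x_i'x_{i+1}$ is a rule.
- If $x_{i-1}$ changes to $x'_{i-1}$, then the vertex at position $i-1$ is special. Hence $i\ge2$, and $x_{i-2}x_{i-1}\leftrightarrow x_{i-2}x'_{i-1}$ is a rule.

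Each step of a solution thus amounts to at most two rule applications. By $(\dagger)$, $M$ halts if there is a solution. ∎

**Proof of Lemma 6.** Let $\mathcal I$ be a model of $\mathcal T$ and $\mathcal A$ with $a\notin A^{\mathcal I}$ and $B^{\mathcal I}=\emptyset$. By (3), $a$ satisfies $S\sqcap\forall t.X_g$. By (2) and (3), no individual in the component of $a$ satisfies $\mathsf{Def}$. So the colors in $\mathcal I$ form a good coloring.

Conversely, extend a good coloring arbitrarily to $\mathsf{ind}(\mathcal A)$ and view the colored ABox as an interpretation. Let $S$ hold on the component of $a$, let $A$ hold everywhere except at $a$, and leave $B$, $H$, and the $W_i$ empty. This is a model of $\mathcal T$ that falsifies $q_0(a)$. ∎

**Lemma 13.** *If $Q$ has a TBox-preserving ALCI-rewriting $C$ of role depth $k$, then the puzzle has a solution in which only positions $0,\dots,k$ change.*

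**Proof.** The ABox $\{t(a,a)\}$ has the good coloring $a\mapsto g$. Hence there is a model $\mathcal I$ of $\mathcal T$ with $(a,a)\in t^{\mathcal I}$ and $a\notin C^{\mathcal I}$. Define $\mathcal J$ on $\Delta^{\mathcal I}\times\mathbb N$ by giving $(d,j)$ the concept names of $d$ and putting, for every role name $r$,
$$((d,j),(d',j'))\in r^{\mathcal J}\quad\text{iff}\quad(d,d')\in r^{\mathcal I}\text{ and }|j-j'|\le1 .$$
The projection to $\mathcal I$ is an ALCI-bisimulation. So $\mathcal J$ is a model of $\mathcal T$ and $(a,0)\notin C^{\mathcal J}$. Call $j$ the *row* of $(d,j)$. Elements in row $k+1$ have distance more than $k$ from $(a,0)$, so changing their concept names keeps $C$ false at $(a,0)$.

We claim that $a\in H^{\mathcal I}$. Otherwise, add $(a,k+1)$ to $B$ and to all $P_c$. The result is a model of $\mathcal T$, because the only possible new instance of $\mathsf{Def}$ satisfies $B\sqcap\neg H$. It is also a model of the ABox with the assertions $t((a,j),(a,j+1))$ for $j\le k$ and $P_c((a,k+1))$ for $c\in V$. Since $|V|\geq 2$, this ABox has no proper coloring. By Lemma 6, $(a,0)$ is an answer to $Q$ on it, although $C$ is false at $(a,0)$. This contradiction proves the claim.

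By (4) and (5), there are elements $w_0,w_1,\dots$, not necessarily distinct, such that $(a,w_0)\in t^{\mathcal I}$, $(w_i,w_{i+1})\in s^{\mathcal I}$, and $w_i$ has color $\pi^0_i$. In $\mathcal J$, add $(w_i,k+1)$ to $P_{\pi^0_i}$ for all $i\le k+1$. This creates no defect. We obtain a model of $\mathcal T$ and of the connected ABox $\mathcal A$ with the assertions
$$
\begin{array}{ll}
t((a,j),(w_0,j))&\text{for }j\le k+1,\\
s((w_i,j),(w_{i+1},j'))&\text{for }i\le k\text{ and }j,j'\le k+1\text{ with }|j-j'|\le1,\\
P_{\pi^0_i}((w_i,k+1))&\text{for }i\le k+1.
\end{array}
$$
As $C$ is false at $(a,0)$, there is a good coloring $\chi$ of $(\mathcal A,(a,0))$. For $j\le k+1$, define a sequence $\sigma^j$ by
$$\sigma^j_i=\chi(w_i,\max(i,j))\ \text{ for }i\le k+1,\qquad\sigma^j_i=\pi^0_i\ \text{ for }i>k+1.$$
The $P_c$-assertions give $\sigma^j_{k+1}=\pi^0_{k+1}$ for all $j$, and $\sigma^{k+1}=\pi^0$. Together with the role assertions, this shows that each $\sigma^j$ is a walk. Since $\chi$ is good, $\sigma^0_0=g$.

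For $i,j\le k$, the entries of $\sigma^j$ and $\sigma^{j+1}$ at positions $i$ and $i+1$ all come from the rows $\max(i,j)$ and $\max(i,j)+1$. Hence every sequence that agrees at each position with $\sigma^j$ or with $\sigma^{j+1}$ is a walk. We can therefore pass from $\sigma^{j+1}$ to $\sigma^j$ one position at a time. Doing so for $j=k,\dots,0$ gives the required solution. ∎

**Lemma 14.** *If the puzzle has a solution, then $Q$ has a TBox-preserving ALCI-rewriting.*

**Proof.** Let $\pi^0,\dots,\pi^n$ be a solution, and choose $m\ge1$ such that no position $i\ge m$ ever changes. Take fresh concept names $R_0,\dots,R_m$ and read $R_{-1}$ as $\bot$. Let $\mathsf{Ray}$ be the conjunction of the concepts
$$
\begin{array}{lll}
(\mathrm R1)&R_i\to\big(X_{\pi^0_i}\sqcap\mathop{\large\sqcap}_{i'\ne i}\neg R_{i'}\sqcap\mathop{\large\sqcap}_{c\in V}\neg P_c\big)&\text{for }0\le i\le m,\\[2pt]
(\mathrm R2)&R_i\to(\forall s.R_{i+1}\sqcap\forall s^-.R_{i-1})&\text{for }0\le i<m,\\[2pt]
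(\mathrm R3)&R_i\to\forall t^-.\bot&\text{for }1\le i\le m,
\end{array}
$$
and let
$$D=H\sqcap\forall t.(X_g\sqcup R_0)\sqcap\Box^{n+1}_{\{s,t,s^-,t^-\}}\mathsf{Ray}.$$
We show that $(\mathcal A,a)$ has a good coloring iff some model of $\mathcal T$ and $\mathcal A$ satisfies $D(a)$. By Lemma 6, $\neg D$ is then a rewriting.

"Only if". Extend a good coloring arbitrarily to $\mathsf{ind}(\mathcal A)$, and add a new $s$-chain $w_0,w_1,\dots$ colored by $\pi^0$. Let $H$ hold on the chain and on the component of $a$, and give every instance of $H$ a $t$-edge to $w_0$. Put $w_i$ into $W_{\min(i,2)}$ and, for $i\le m$, into $R_i$. Let $A$ hold everywhere, and let $S$ and $B$ be empty. No instance of $H$ has a defect, so this is a model of $\mathcal T$. All its elements satisfy $\mathsf{Ray}$, and $a$ satisfies $D$.

"If". Take a model of $\mathcal T$ and $\mathcal A$ that satisfies $D(a)$. By (2) and (4), its colors form a proper coloring $\chi$ of the component of $a$. Let $\delta(b)$ be the undirected distance from $a$ to $b$ in $\mathcal A$. Say that $b$ has *index* $i$ if $\delta(b)\le n+1$ and $b$ satisfies $R_i$. By (R1), indices are unique. If $b$ has index $i$, then put
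$$\nu(b)=\min(n,\,n+1-\delta(b))\quad\text{and}\quad\chi'(b)=\pi_i^{\nu(b)}.$$
For all other $b$, put $\chi'(b)=\chi(b)$.

To see that $\chi'$ is proper, it suffices to consider assertions that involve some $b$ with $\chi'(b)\ne\chi(b)$. By (R1) and the choice of $m$, such a $b$ has an index $i<m$ and $\nu(b)>0$. In particular, $\delta(b)\le n$.

- By (R1), there is no assertion $P_c(b)$.
- If $b$ has a $t$-predecessor, then $i=0$ by (R3), so $\chi'(b)\in L$.
- Let $s(b_1,b_2)\in\mathcal A$ with $b\in\{b_1,b_2\}$. By (R2) and $\delta(b)\le n$, the individuals $b_1$ and $b_2$ have indices $j$ and $j+1$ for some $j$. Since $|\nu(b_1)-\nu(b_2)|\le1$, the walks $\pi^{\nu(b_1)}$ and $\pi^{\nu(b_2)}$ differ in at most one position. One of them therefore has $\chi'(b_1),\chi'(b_2)$ at positions $j,j+1$. So $(\chi'(b_1),\chi'(b_2))\in E$.

Finally, let $t(a,b)\in\mathcal A$, so that $\delta(b)\le1$. If $b$ has an index, then it is $0$ by (R3), and $\chi'(b)=\pi^n_0=g$. Otherwise $b$ satisfies $X_g$, and again $\chi'(b)=g$. Thus $\chi'$ is good. ∎

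**Proof of Theorem 3 and Corollary 4.** The two OMQs in Point 1 have the same countermodels. Every $\Sigma$-ABox becomes a model of $\mathcal T\cup\{B\sqsubseteq\bot\}$ if we color it arbitrarily, let $A$ hold everywhere, and leave $S$, $H$, $B$, and the $W_i$ empty. Point 2 follows from Lemmas 5, 13, and 14, and it implies undecidability.

Suppose that we could compute a bound $k$ on the least role depth. By Lemma 13, we could then decide whether $M$ halts by searching the finitely many walks that agree with $\pi^0$ beyond position $k$. ∎

## C Proofs for Section 3.2

**Proof of Theorem 7.** Let $\Sigma=\{r,e,s_0,s_1,G\}$ and $m=2^n-1$. We use $n$ concept names to give each element a binary value $\mathsf{val}\in\{0,\dots,m\}$. The TBox $\mathcal T_n$ contains the usual counter inclusions, of total size $O(n^2)$, which express the following: if an instance of $O$ has value $i<m$, then all its $s_0$- and $s_1$-successors are instances of $O$ with value $i+1$. It also contains
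$$
\begin{gathered}
\neg A\sqsubseteq O\sqcap(\mathsf{val}=0),\qquad O\sqcap(\mathsf{val}=m)\sqsubseteq\neg G,\qquad\top\sqsubseteq\forall e.\neg Z,\\
\exists r.Z\sqsubseteq H,\qquad H\sqsubseteq\neg O\sqcap\forall r.H\sqcap\forall s_0.H\sqcap\forall s_1.H.
\end{gathered}
$$
Let $Q=(\mathcal T_n,\Sigma,q_1(x))$. Given $(\mathcal A,a)$, let $K_0$ be the set of $r$-successors of $a$ in $\mathcal A$ that have an $e$-predecessor in $\mathcal A$. Let $K_{i+1}$ be the set of $s_0$- and $s_1$-successors in $\mathcal A$ of members of $K_i$. Then $\mathcal A\not\models Q(a)$ iff

$(*)$ $K_0,\dots,K_m$ are pairwise disjoint, and $G(b)\notin\mathcal A$ for all $b\in K_m$.

Indeed, a countermodel makes $A$ false on $K_0$. So the members of $K_i$ satisfy $O$ and have value $i$, which gives $(*)$. Conversely, assume $(*)$. We obtain a countermodel on $\mathcal A$ by making $A$ false exactly on $K_0$, letting $O$ hold on $K_0\cup\dots\cup K_m$, assigning value $i$ on $K_i$, and leaving $Z$ and $H$ empty.

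*A rewriting exists.* Take fresh concept names $R_0,\dots,R_m$, and let $R_i^*$ be the conjunction of $R_i$ and all $\neg R_j$ with $j\ne i$. Define
$$D_m=R_m^*\sqcap\neg G,\qquad D_i=R_i^*\sqcap\forall s_0.D_{i+1}\sqcap\forall s_1.D_{i+1}\ \ (i<m),\qquad D=\forall r.(Z\sqcup D_0).$$
If a model of $\mathcal T_n$ and $\mathcal A$ satisfies $D(a)$, then $Z$ is false on $K_0$. So $D_i$ holds on $K_i$ for all $i\le m$, and $(*)$ follows. Conversely, assume $(*)$. Let $A$ and $H$ hold everywhere in $\mathcal A$, $O$ nowhere, $Z$ on the individuals without an $e$-predecessor, and $R_i$ on $K_i$. This is a model of $\mathcal T_n$ that satisfies $D(a)$. Hence $\neg D$ is a rewriting.

*All rewritings are large.* In any model of $\mathcal T_n$, an element outside $Z$ can be given a fresh $e$-predecessor whose only concept name is $A$. The result is a model of $\mathcal T_n$, and the old elements satisfy the same ALC-concepts as before.

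Let $C$ be a TBox-preserving ALC-rewriting, and let
$$\mathcal A=\{r(a,b_0),\,e(b_0,b_0),\,r(a,c),\,s_0(c,c)\}\cup\{s_0(b_i,b_{i+1}),\,s_1(b_i,b_{i+1})\mid i<m\}.$$
As $(*)$ holds, some model $\mathcal I$ of $\mathcal T_n$ and $\mathcal A$ falsifies $C(a)$. We have $c\in Z^{\mathcal I}$. Otherwise, adding an $e$-predecessor of $c$ would keep $C(a)$ false while violating $(*)$ through $c\in K_0\cap K_1$. It follows that $a\in H^{\mathcal I}$ and $b_m\notin O^{\mathcal I}$. Also, $b_0\notin Z^{\mathcal I}$.

Let $\mathcal J$ be the forward unraveling of $\mathcal I$ at $a$, with a fresh $e$-predecessor attached to the $r$-child of the root that copies $b_0$. The root falsifies $C$. For each $w\in\{0,1\}^m$, a path with roles $r,s_{w_1},\dots,s_{w_m}$ leads from the root through copies of $b_0,\dots,b_m$ to an element $d_w$. Since $d_w$ is not in $O$, adding it to $G$ yields a model of $\mathcal T_n$. This model contains an ABox that violates $(*)$ at the root, so its root satisfies $C$.

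Thus the truth of $C$ at the root depends on whether $G$ holds at $d_w$. There is only one directed path from the root to $d_w$. Consequently, $C$ has an occurrence of $G$ whose enclosing quantifiers use exactly the roles $r,s_{w_1},\dots,s_{w_m}$, in this order. Different words $w$ give different occurrences, so $C$ has size at least $2^m$. ∎

**Proof of Theorem 8.** "1 ⇒ 2". By Lemma 12, $Q$ has a template set. Let $\Gamma$ be any template set, let $(\mathcal B,b)\in\Gamma$, and let $C$ be a rewriting of role depth $k$. Since $\mathcal B\not\models Q(b)$, there is a finite model $\mathcal I$ of $\mathcal T$ and $\mathcal B$ with $b\notin C^{\mathcal I}$.

Extend $\mathcal I_{\mathcal T}$ to an interpretation $\mathcal U$ by adding elements $(d,j)$ for $d\in\Delta^{\mathcal I}$ and $0\le j\le k$, where $(d,j)$ has the concept names of $d$. For each role name $r$, add $r$-edges

- from $(d,j)$ to $(d',j')$ if $(d,d')\in r^{\mathcal I}$ and $j'\le j+1$;
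- from $(d,k)$ to $\mathsf{tp}(d')$ if $(d,d')\in r^{\mathcal I}$;
- from $\tau$ to $(d,j)$ if $(\tau,\mathsf{tp}(d))\in r^{\mathcal I_{\mathcal T}}$.

The definition is uniform in $r$, so the role inclusions hold. By Lemma 11, $\mathcal U$ is a model of $\mathcal T$. By induction on $i$, the elements $(d,j)$ and $d$ satisfy the same ALC-concepts of role depth at most $i$ whenever $j\le k-i$. In particular, $(b,0)\notin C^{\mathcal U}$.

Hence $(b,0)$ is not an answer to $Q$ on the $\Sigma$-part of $\mathcal U$, viewed as an ABox. So there are $(\mathcal B',b')\in\Gamma$ and a $\Sigma$-homomorphism $f:\mathcal U\to\mathcal B'$ with $f(b,0)=b'$. Elements that occur in no $\Sigma$-assertion are mapped arbitrarily. Let $h$ be the restriction of $f$ to $\mathcal I_{\mathcal T}$, let $f_j(d)=f(d,j)$ for $j\le k$, and let $f_j=h\circ\mathsf{tp}$ for $j>k$.

This is a $(k+1)$-fade. Condition (F3) holds because $f$ preserves the edges of $\mathcal I_{\mathcal T}$ and those of the third kind. For $j>k$, (F2) follows from (F3). For $j\le k$, it follows from the edges of the first two kinds.

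"2 ⇒ 1". Let $(\mathcal B,b)\in\Gamma$, and take a finite model $\mathcal I$ of $\mathcal T$ and $\mathcal B$ with a $k$-fade from $(\mathcal I,b)$ to $(\mathcal B',b')\in\Gamma$. Let $\mathsf R$ be the set of role names in $\Sigma$, and take a fresh concept name $Y_d$ for each $d\in\Delta^{\mathcal I}$. Let $T_d$ be the conjunction of the members of $\mathsf{tp}(d)$ and the negations of the other members of $\mathsf{cl}$. Define
$$D_{\mathcal B,b}=Y_b\sqcap\Box^k_{\mathsf R}\bigsqcup_{d\in\Delta^{\mathcal I}}\Big(Y_d\sqcap T_d\sqcap\mathop{\Large\sqcap}_{d'\ne d}\neg Y_{d'}\sqcap\mathop{\Large\sqcap}_{r\in\mathsf R}\forall r.\!\!\bigsqcup_{(d,d')\in r^{\mathcal I}}\!\!Y_{d'}\Big).$$
We claim that $C=\neg\bigsqcup_{(\mathcal B,b)\in\Gamma}D_{\mathcal B,b}$ is a rewriting.

If $\mathcal A\not\models Q(a)$, then $(\mathcal A,a)$ maps to some $(\mathcal B,b)\in\Gamma$, and thus to the associated $(\mathcal I,b)$. Interpreting each $Y_d$ as $\{d\}$ makes $D_{\mathcal B,b}$ true at $b$. So $a$ is not an answer to $(\mathcal T,\Sigma,C(x))$.

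Conversely, let a model of $\mathcal T$ and $\mathcal A$ satisfy $D_{\mathcal B,b}(a)$. Let $\delta(c)\in\mathbb N\cup\{\infty\}$ be the directed distance from $a$ to $c$ in $\mathcal A$. If $\delta(c)\le k$, then $c$ satisfies $Y_d$ for a unique $d=d_c$, and $\mathsf{tp}(c)=\mathsf{tp}(d_c)$. Put $F(c)=f_{\delta(c)}(d_c)$ in this case, and $F(c)=h(\mathsf{tp}(c))$ otherwise. Then $F(a)=b'$, and $F$ preserves concept assertions. Let $r(c,c')\in\mathcal A$.

- If $\delta(c)<k$, then $\delta(c')\le\delta(c)+1$ and $(d_c,d_{c'})\in r^{\mathcal I}$. So $F$ preserves the assertion by (F2).
- Otherwise, $F(c)=h(\mathsf{tp}(c))$ and $(\mathsf{tp}(c),\mathsf{tp}(c'))\in r^{\mathcal I_{\mathcal T}}$. So $F$ preserves the assertion by (F3) or because $h$ is a $\Sigma$-homomorphism.

Thus $(\mathcal A,a)\to(\mathcal B',b')$, and $\mathcal A\not\models Q(a)$. ∎

**Lemma 15.** *Let $\mathcal B$, $\mathcal B'$, and $\mathcal I_{\mathcal T}$ have at most $N$ elements each. Suppose that there is a fade from $(\mathcal I,b)$ to $(\mathcal B',b')$, where $\mathcal I$ is a model of $\mathcal T$ and $\mathcal B$ and $b\in\mathsf{ind}(\mathcal B)$. Then there is a $2N^2$-fade from $(\mathcal I',b)$ to $(\mathcal B',b')$ for some model $\mathcal I'$ of $\mathcal T$ and $\mathcal B$ with at most $N+N^2$ elements.*

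**Proof.** Let $h,f_0,f_1,\dots$ be a $k$-fade.

*The model.* For $d\in\Delta^{\mathcal I}$ and $j\ge0$, write $[d,j]$ for the pair $(\mathsf{tp}(d),f_j(d))$. Let $\Omega$ be the set of these pairs, so $|\Omega|\le N^2$. For each $z\in\Omega$, choose a representation $z=[d_z,\ell_z]$ with $\ell_z\le k$ as large as possible.

The domain of $\mathcal I'$ is the disjoint union of $\mathsf{ind}(\mathcal B)$ and $\Omega$. Individuals keep their concept names from $\mathcal I$, and $z$ receives those of $d_z$. For $v,v'\in\mathsf{ind}(\mathcal B)$ and $z\in\Omega$, the $r$-edges are

- (i) $(v,v')$ for $(v,v')\in r^{\mathcal I}$;
- (ii) $(v,[d,0])$ for $(v,d)\in r^{\mathcal I}$;
- (iii) $(z,[d,\ell_z+1])$ for $(d_z,d)\in r^{\mathcal I}$.

By Lemma 11, $\mathcal I'$ is a model of $\mathcal T$ and $\mathcal B$ in which individuals keep their types and $z$ has the type of $d_z$.

*The maps.* The sets $\Theta_j=\{(v,f_i(v))\mid v\in\mathsf{ind}(\mathcal B),\ i\le j\}$ are non-empty, increase with $j$, and have at most $N^2$ members. Let $0=j_0<\dots<j_p=k$ enumerate $0$, $k$, and all $j<k$ with $\Theta_{j+1}\ne\Theta_j$. Put $j_i=k$ for $i>p$. Then $p\le N^2$ and
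$$\Theta_{j_{i+1}}\subseteq\Theta_{j_i+1}\quad\text{for all }i.\tag{6}$$
For $z\in\Omega$, let $\theta(z)=p+|\{z'\in\Omega\mid\ell_{z'}<\ell_z\}|$, so that $\theta(z)<2N^2$. For $v\in\mathsf{ind}(\mathcal B)$ and $z=(\tau,c)\in\Omega$, define
$$f_i'(v)=f_{j_i}(v),\qquad f_i'(z)=\begin{cases}c&\text{if }i\le\theta(z),\\ h(\tau)&\text{otherwise.}\end{cases}$$

Condition (F1) holds with the bound $2N^2$. Every value $f_i'(y)$ has the form $f_j(d)$ with $\mathsf{tp}(d)=\mathsf{tp}(y)$. So the $f'_i$ preserve the concept names in $\Sigma$ and satisfy (F3).

It remains to prove (F2), which for equal indices also shows that the $f'_i$ preserve the roles in $\Sigma$. Let $(y,y')\in r^{\mathcal I'}$ with $r\in\Sigma$, and let $i'\le i+1$. If $f_i'(y)=h(\mathsf{tp}(y))$, then (F3) applies. Otherwise, we distinguish the three kinds of edges.

- (i) By (6), $f'_{i'}(y')=f_j(y')$ for some $j\le j_i+1$, while $f'_i(y)=f_{j_i}(y)$.
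- (ii) We have $i<p$, so $i'\le\theta(y')$. The two values are $f_{j_i}(y)$ and $f_0(d)$.
- (iii) We have $\ell_y<k$ and $i\le\theta(y)$. By maximality, $\ell_{y'}>\ell_y$, so $i'\le\theta(y)+1\le\theta(y')$. The two values are $f_{\ell_y}(d_y)$ and $f_{\ell_y+1}(d)$.

In each case, (F2) for the given fade yields $r(f_i'(y),f'_{i'}(y'))\in\mathcal B'$. ∎

**Proof of Theorem 9.** If $q$ is not $x$-acyclic, then first decide whether $Q$ is equivalent to $(\mathcal T,\Sigma,q_{\mathsf{acyc}})$. If it is not, then there is no rewriting by Lemma 12. If it is, then replace $q$ with $q_{\mathsf{acyc}}$.

Now use Points 2 and 3 of Lemma 12 to compute a template set $\Gamma$. Let $N$ bound the size of $\Gamma$, the size of $Q$, and the number of types. It can be chosen doubly exponential in the size of the input, and singly exponential if the original query is $x$-acyclic.

By Theorem 8 and Lemma 15, a rewriting exists iff Point 2 of Theorem 8 holds for $\Gamma$ with $2N^2$-fades and models of at most $N+N^2$ elements. This is decidable by exhaustive search. If the search succeeds, then the rewriting constructed in the proof of Theorem 8 has size $2^{N^{O(1)}}$. ∎

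## D Proofs for Section 4

**Proof of Theorem 10.** In a model of $\mathcal T_n$, a match of $\varphi$ extends to $\psi_i$ iff $A_i$ holds at $y$ or at $z$. Necessity follows from the third inclusion. For sufficiency, map $(y_i,z_i)$ like $(y',x)$ if $A_i$ holds at $y$, and like $(x,z')$ if it holds at $z$.

So over the models of $\mathcal T_n$, the CQ $p_n$ is equivalent to the union, over all $X\subseteq\{1,\dots,n\}$, of the CQs
$$\exists y\,y'\,z\,z'\ \ \varphi\wedge\bigwedge_{i\in X}A_i(y)\wedge\bigwedge_{i\notin X}A_i(z).$$
These are connected and $x$-acyclic. Point 2 of Lemma 12 thus gives a TBox-preserving ALCI-rewriting.

For the lower bound, let $\mathcal M$ be the family of all $\lfloor n/2\rfloor$-element subsets of $\{1,\dots,n\}$. For $\mathcal F,\mathcal G\subseteq\mathcal M$, the ABox $\mathcal A_{\mathcal F,\mathcal G}$ contains $B_1(a),\dots,B_n(a)$ and

- for $X\in\mathcal F$: $r(b_X,a)$, $r(b_X,b_X')$, $s(b_X',a)$, and $A_i(b_X)$, $B_i(b_X')$ for all $i\in X$;
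- for $X\in\mathcal G$: $s(a,c_X')$, $t(c_X',c_X)$, $t(a,c_X)$, and $A_i(c_X)$, $B_i(c_X')$ for all $i\notin X$.

Viewed as an interpretation, this ABox is a model of $\mathcal T_n$. The first two inclusions are immediate. For the third, the only paths with roles $r,s,t$ are $b_X,a,c_Y',c_Y$ and $b_X,b_X',a,c_Y$. On the former, $B_i(c_Y')$ implies $A_i(c_Y)$. On the latter, $B_i(b_X')$ implies $A_i(b_X)$.

Hence $a$ is an answer on $\mathcal A_{\mathcal F,\mathcal G}$ iff $Y\subseteq X$ for some $X\in\mathcal F$ and $Y\in\mathcal G$. As all these sets have the same cardinality, this means that $\mathcal F\cap\mathcal G\ne\emptyset$.

Let $(\mathcal T',\Sigma_{\mathsf{full}},C(x))$ be an IQ-rewriting in $\mathcal{ALCHI}^u$ with fewer than $|\mathcal M|$ distinct subconcepts. For each $\mathcal F\subseteq\mathcal M$, choose a model $\mathcal I_{\mathcal F}$ of $\mathcal T'$ and $\mathcal A_{\mathcal F,\mathcal M\setminus\mathcal F}$ that falsifies $C(a)$. By the pigeonhole principle, there are distinct $\mathcal F$ and $\mathcal F'$ such that $a$ satisfies the same subconcepts in $\mathcal I_{\mathcal F}$ and in $\mathcal I_{\mathcal F'}$. We may assume that $\mathcal F\not\subseteq\mathcal F'$.

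Rename elements so that the two models share only $a$, keeping the names $b_X,b_X'$ in the first and $c_X,c_X'$ in the second. Take their union. By induction, every element satisfies the same subconcepts in the union as in its own model. For subconcepts $\exists u.D$ and $\forall u.D$, this holds because the two models agree on them at $a$, and hence everywhere. Role inclusions are preserved by unions.

The union is therefore a model of $\mathcal T'$ and $\mathcal A_{\mathcal F,\mathcal M\setminus\mathcal F'}$ that falsifies $C(a)$. But this ABox is consistent with $\mathcal T_n$, and $a$ is an answer on it because $\mathcal F\cap(\mathcal M\setminus\mathcal F')\ne\emptyset$. This is a contradiction. ∎
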